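# A Short Convergence Proof for a Non-monotonic Self-adaptive Trust Region Algorithm with Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Wu, Zhou, Li and Sun showed that their non-monotonic self-adaptive trust region algorithm satisfies $\liminf\|g_k\|=0$ when the level set is compact, the gradient is Lipschitz continuous, the model matrices are bounded and the trial steps are bounded by a multiple of the gradient norm. We give a short, self-contained proof under the same assumptions. It consists of one estimate for a single iteration, followed by taking the upper limit of that estimate. It needs no bound on the trust region radii, no distinction between successful and unsuccessful iterations, and no monotonicity of the reference values. An example shows that, under these assumptions, the lower limit cannot be replaced by a limit.*

**Key words:** *non-monotonic, trust region, Wolfe line search, angle condition, global convergence*

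## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in \mathbb R^n} f(x), \tag{1}$$

for a continuously differentiable function $f$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm or the induced matrix norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k>0$, a trust region method obtains its trial step $d_k$ as an approximate solution of

$$\min\ \phi_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd\qquad \text{s.t.}\quad \|d\|\le\Delta_k. \tag{2}$$

Hei [2] let the radius change by a factor that depends on the quality of the model. Gertz [3] combined the trial step with a Wolfe line search.

Grippo, Lampariello and Lucidi [4] allowed $f$ to increase by comparing each new value with a maximum of recent values,

$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},\qquad m(k)=\min\{k,N\}. \tag{3}$$

Here $l(k)\in\{k-m(k),\dots,k\}$ is an index attaining the maximum. Ahookhosh and Amini [5] used instead

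$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k\le f_{l(k)},\qquad \eta_k\in[0,1]. \tag{4}$$

Wu, Zhou, Li and Sun [1] combined Hei's update with a Wolfe search based on $R_k$. Their main result, [1, Theorem 8], is that $\liminf\|g_k\|=0$. They argue by contradiction. They show that $f_{l(k)}$ is non-increasing, quote a lower bound on the step lengths, and bound $\Delta_k$ from below by an induction with several cases. They then show that $\Delta_{l(k)-1}\to0$ and use the update rule to obtain $\Delta_k\to0$.

We know of no other proof for this algorithm, but the maximum (3) has been treated in several ways for related methods. Dai [6] groups the iterations into blocks and sums the decreases of the block maxima. Grapiglia and Sachs [7] give a simplified analysis of Armijo searches, which handles (3) through a separate result that $f_{l(k)}-f_k\to0$. Ding, Tran and Vicente [8] construct, for direct search, a merit function from corrected past values.

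Our proof rests on two observations. First, the assumptions of [1] keep the angle between $d_k$ and $-g_k$ away from $\pi/2$ *whatever the radius is*, so the whole analysis of $\Delta_k$ can be omitted. Second, the upper limit of $f_{l(k)}$ is at most that of $f_k$. This replaces the monotonicity lemma, the blocks and the merit functions.

The estimate that links these observations is the classical one of Wolfe [9] and Zoutendijk [10], used for a non-monotonic search by Zhang and Hager [11]. Taking upper limits is also a familiar device for recursive inequalities. Our contribution is to reduce the theorem of [1] to these two elementary steps. Both are carried out in full below.

## 2. THE ALGORITHM

We restate the method of [1]. Its radius update uses an *R-function* $\mathcal R$. This is a non-decreasing function which, for constants $c_1\in(0,1)$ and $\beta_1,\beta_2,\gamma_1,\gamma_2>0$, satisfies in particular

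$$\beta_1\le\mathcal R(t)\le1-\gamma_1\quad(t<c_1),\qquad 1+\gamma_2\le\mathcal R(t)\le\beta_2\quad(t\ge c_1).$$

The convergence proof uses only that $\mathcal R$ is positive.

**Algorithm 1**

**Step 1** Choose $x_0$, a symmetric $B_0$, $\Delta_0>0$, $\varepsilon\ge0$, $\tau>0$, an integer $N>0$, and $0<\beta<\gamma<1$. Put $k=0$.

**Step 2** Terminate if $\|g_k\|\le\varepsilon$.

**Step 3** Find $d_k$ with $\|d_k\|\le\Delta_k$ such that

$$pred_k:=\phi_k(0)-\phi_k(d_k)\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}, \tag{5}$$

$$-g_k^Td_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{6}$$

If $B_k=0$, the minimum is read as $\Delta_k$.

**Step 4** Find $\alpha_k>0$ such that $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy

$$f_{k+1}\le R_k+\beta g_k^Ts_k, \tag{7}$$

$$g_{k+1}^Ts_k\ge\gamma g_k^Ts_k. \tag{8}$$

**Step 5** Put $\rho_k=(R_k-f(x_k+d_k))/pred_k$ and $\Delta_{k+1}=\mathcal R(\rho_k)\Delta_k$. Form $B_{k+1}$ by a quasi-Newton update, increase $k$ by one, and return to Step 2.

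## 3. CONVERGENCE ANALYSIS

The hypotheses are those of [1].

**Assumption**

**(H1)** The function $f$ is continuously differentiable, the level set $\mathcal L=\{x: f(x)\le f_0\}$ is compact, and $f$ is bounded below on $\mathcal L$.

**(H2)** For some $b>0$, $\|B_k\|\le b$ for all $k$.

**(H3)** For some $L>0$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**(H4)** For some $e>0$, $\|d_k\|\le e\|g_k\|$ for all $k$.

As in [1], we consider a run that does not terminate. Then $g_k\ne0$ for every $k$, and hence $s_k\ne0$ by (6).

**Lemma 1** *Let (H2)–(H4) hold. Put $\theta=\tau\min\{1,1/(be)\}$ and $c=\beta(1-\gamma)\theta^2/L$. Then every iteration of Algorithm 1 satisfies*

$$f_{k+1}\le f_{l(k)}-c\|g_k\|^2. \tag{9}$$

**Proof.** We have $\Delta_k\ge\|d_k\|$, and (H2) and (H4) give $\|g_k\|/\|B_k\|\ge\|d_k\|/(be)$. Multiplying (6) by $\alpha_k$ therefore gives the first inequality in

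$$\theta\|g_k\|\,\|s_k\|\ \le\ -g_k^Ts_k\ \le\ \frac{(g_{k+1}-g_k)^Ts_k}{1-\gamma}\ \le\ \frac{L\|s_k\|^2}{1-\gamma}. \tag{10}$$

The second is (8), and the third follows from (H3). Hence $\|s_k\|\ge(1-\gamma)\theta\|g_k\|/L$. By (4), (7) and (10),

$$f_{l(k)}-f_{k+1}\ge-\beta g_k^Ts_k\ge\beta\theta\|g_k\|\,\|s_k\|\ge c\|g_k\|^2.\qquad\square$$

**Theorem 2** ([1, Theorem 8]) *Let (H1)–(H4) hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm 1. Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{11}$$

**Proof.** By (9) and induction, $f_k\le f_0$ for all $k$. Thus $F=\limsup f_k$ is finite by (H1). Since $l(k)\ge k-N\to\infty$, we have $\limsup f_{l(k)}\le F$. Taking upper limits in (9) gives

$$F\le F-c\,\liminf_{k\to\infty}\|g_k\|^2,$$

and (11) follows. $\square$

This completes the proof of the main theorem. The remark and example below describe its scope.

**Remark 3** The step length bound in [1, Lemma 6] assumes that $\{\Delta_k\}$ is bounded above, which is not among (H1)–(H4). The proof above does not need this. A reader who prefers that hypothesis can drop both (H3) and (H4): *conclusion (11) holds under (H1), (H2) and $\|d_k\|\le D$ for some constant $D$.*

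Indeed, if (11) fails, there is $\sigma>0$ with $\|g_k\|\ge\sigma$ for all $k$. By (6),

$$-g_k^Ts_k\ge\mu\|s_k\|,\qquad \mu=\tau\sigma\min\{1,\sigma/(bD)\}.$$

Then (8) gives $\|g_{k+1}-g_k\|\ge(1-\gamma)\mu$. By (4), (7) and induction, the iterates stay in the compact set $\mathcal L$, on which $\nabla f$ is uniformly continuous. Hence there is $\delta>0$ with $\|s_k\|\ge\delta$ for all $k$, and so $f_{k+1}\le f_{l(k)}-\beta\mu\delta$. Taking upper limits as before gives $F\le F-\beta\mu\delta$, a contradiction.

**Example 4** *Under (H1)–(H4), neither $\{\|g_k\|\}$ nor $\{f_k\}$ need converge.*

Take $n=1$, $f(x)=x^2/2$ and $B_k=1$, which is both the Hessian and the secant update. Let $N=1$, $\tau=\gamma=1/2$, $\beta=1/4$ and $\Delta_0=2$. Let $\eta_k=1$, a value permitted in [1]. For $j\ge0$, write $t=2^{-j}$ and define

$$x_{2j}=1+t,\qquad x_{2j+1}=-t/2.$$

Put $d_k=-x_k$ and $\alpha_k=1-x_{k+1}/x_k>0$, so that $x_{k+1}=x_k+\alpha_kd_k$. Assumptions (H1)–(H4) hold with $b=L=e=1$. We check that this is a run of Algorithm 1 with $\varepsilon=0$.

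If $\Delta_k\ge2$, then $|d_k|\le\Delta_k$ and $pred_k=f_k$, and (5) and (6) hold. Moreover $\rho_k=f_{l(k)}/f_k\ge1$, so $\Delta_{k+1}\ge(1+\gamma_2)\Delta_k$. By induction, Step 3 is satisfied for all $k$, and $\Delta_k\to\infty$.

The signs of the iterates alternate, so $g_{k+1}s_k>0>g_ks_k$, which gives (8). For $k=2j$ and $k=2j+1$, condition (7) reads

$$x_{k+1}^2+\tfrac12x_k(x_k-x_{k+1})\le(1+t)^2.$$

The left side equals $\frac12+\frac54t+t^2$ in the first case and $1+\frac54t+\frac12t^2$ in the second. Thus (7) holds.

In this run $|g_{2j}|\to1$ and $g_{2j+1}\to0$, so the lower limit in (11) cannot be replaced by a limit. Also $f_{l(k)}-f_k\to1/2$ along odd $k$. The identity $\lim f_{l(k)}=\lim f_k$ stated in [1, Lemma 4] can therefore fail when $\eta_k=1$. For the same reason, an argument through $f_{l(k)}-f_k\to0$, as used for Armijo searches in [7], cannot give Theorem 2 for all admissible parameters.

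## 4. CONCLUSIONS

Under (H1)–(H4), the global convergence theorem of [1] follows from the chain of inequalities (10) and one upper limit. The proof uses the radius only through $\Delta_k>0$ and $\|d_k\|\le\Delta_k$. It uses the memory only through $l(k)\le k$ and $l(k)\to\infty$, and it does not use (5). Under the same assumptions, it therefore applies unchanged to any rule for choosing positive radii, and to any memory lengths $0\le m(k)\le k$ with $k-m(k)\to\infty$.

## REFERENCES

[1] Wu X., Zhou Q., Li C., Sun X., (2015). *A new non-monotonic self-adaptive trust region algorithm with non-monotonic line search*. International Research Journal of Engineering and Technology. 2(4).

[2] Hei L., (2003). *A self-adaptive trust region algorithm*. Journal of Computational Mathematics. 21, 229–236.

[3] Gertz E. M., (2004). *A quasi-Newton trust-region method*. Mathematical Programming. 100, 447–470.

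[4] Grippo L., Lampariello F., Lucidi S., (1986). *A nonmonotone line search technique for Newton's method*. SIAM Journal on Numerical Analysis. 23, 707–716.

[5] Ahookhosh M., Amini K., (2012). *An efficient nonmonotone trust-region method for unconstrained optimization*. Numerical Algorithms. 59, 523–540.

[6] Dai Y. H., (2002). *On the nonmonotone line search*. Journal of Optimization Theory and Applications. 112, 315–330.

[7] Grapiglia G. N., Sachs E. W., (2021). *A generalized worst-case complexity analysis for non-monotone line searches*. Numerical Algorithms. 87, 779–796.

[8] Ding A., Tran T. H., Vicente L. N., (2026). *Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization*. arXiv:2609.11567.

[9] Wolfe P., (1969). *Convergence conditions for ascent methods*. SIAM Review. 11, 226–235.

[10] Zoutendijk G., (1970). *Nonlinear programming, computational methods*. In: Abadie J. (ed.), Integer and Nonlinear Programming, North-Holland, 37–86.

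[11] Zhang H., Hager W. W., (2004). *A nonmonotone line search technique and its application to unconstrained optimization*. SIAM Journal on Optimization. 14, 1043–1056.
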